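\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_N}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{Asymptotically normal and rate-optimal drift estimation for reflected diffusions, at every sampling step and up to the barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion with two reflecting barriers is observed, together with its regulators, at $n$ times with step $\Delta$. Han and Zhang showed that the Nadaraya--Watson estimator of the drift is asymptotically normal if the volatility is constant and $\Delta\to0$ quickly. We construct an estimator that is asymptotically normal for any bounded step, with unknown state-dependent volatility, at every point of the closed interval. A matching lower bound gives the pointwise minimax rate jointly in $n$, $\Delta$ and the distance to the barrier. For fixed $\Delta$ and a $\beta$-H\"older drift, the rate at a barrier is $n^{-\beta/(2\beta+4)}$, which is faster than the interior rate $n^{-\beta/(2\beta+5)}$. Without the regulators, no estimator does better than $n^{-\beta/(2\beta+7)}$ at a barrier.
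\end{abstract}

\begin{keyword}
Reflected diffusion \sep Discrete observations \sep Regulator \sep Asymptotic normality \sep Minimax rate
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $W$ be a standard Brownian motion on a filtered probability space, and let $X$ solve
\begin{equation}\label{model}
\mathrm{d}X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t+\mathrm{d}L_t-\mathrm{d}R_t,\qquad X_t\in[0,1].
\end{equation}
The regulators $L$ and $R$ are continuous, nondecreasing and start from zero. They grow only on $\{X=0\}$ and on $\{X=1\}$, respectively. Other barriers reduce to $0$ and $1$ by an affine map. Both $b$ and $\sigma$ are unknown. We wish to estimate $b(x)$ from
\begin{equation}\label{data}
(X_{t_k},L_{t_k},R_{t_k}),\qquad t_k=k\Delta,\quad k=0,\dots,n,\qquad T=n\Delta\to\infty .
\end{equation}

Such equations describe queues and storage systems with finite capacity \cite{Harrison}. There $L$ and $R$ measure idleness and lost input, so it is natural to record them. Parametric inference for reflected processes is treated in \cite{Bo,Hu}, among others.

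For nonparametric inference from \eqref{data}, Han and Zhang \cite{HZ} proposed a Nadaraya--Watson (N-W) estimator with bandwidth $h$. Their main theorem gives asymptotic normality at rate $\sqrt{Th}$ for constant $\sigma$ and Lipschitz $b$. It requires $Th\to\infty$, $Th^3\to0$ and $nh^{-1}\Delta^{2-\epsilon}\to0$, and these force $\Delta=o(T^{-4/3})$. Consistency for reflected Brownian motion with drift in a domain is proved in \cite{CFMP}. For high-frequency observations of ordinary diffusions, limit laws and optimal rates are given in \cite{BP,GP,Hoffmann}.

When $\Delta$ is fixed, the N-W estimator is inconsistent. Gobet, Hoffmann and Rei\ss\ \cite{GHR} use instead the spectral identification of \cite{HST}. From the positions alone they obtain the minimax $L^2$ rate $n^{-\beta/(2\beta+5)}$ on compact subsets of $(0,1)$; see also \cite{CT}. Their estimator divides by the derivative of a Neumann eigenfunction, which vanishes at the barriers. Chorowski \cite{Chorowski} estimates the volatility optimally when either $T$ or $\Delta$ is fixed. In his Section 2.4, the barriers and the joint asymptotics in $(T,\Delta)$ are both left unresolved.

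We settle these two questions for pointwise drift estimation from \eqref{data}. Theorem \ref{clt} extends the asymptotic normality of \cite{HZ} to all bounded steps and all points. Theorem \ref{minimax} shows that the rate obtained is minimax. Theorem \ref{without} shows that the regulators change the exponent at a barrier. The spectral plug-in principle is that of \cite{GHR,HST}. We apply it to the process \emph{killed} at a barrier, which the regulator makes observable. The killed eigenfunction has nonzero slope at the barrier, while the noise in its eigenvalue equation vanishes there.

Section \ref{sec2} defines the estimator and states the results. Section \ref{sec3} contains the proofs, Section \ref{sec4} works out examples, and Section \ref{sec5} concludes.

\section{Main Results}\label{sec2}

\subsection{Notation and assumptions}

Fix $\beta\ge1$, $M\ge2$ and $\Delta_0>0$. Let $k$ be the largest integer strictly below $\beta$. The norm $\|f\|_{C^\beta}$ is the maximum of $\|f^{(j)}\|_\infty$, $j\le k$, and of the $(\beta-k)$-H\"older constant of $f^{(k)}$. Thus $\beta=1$ is the Lipschitz case. We assume the following.
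\begin{enumerate}[i.]
\item $(b,\sigma)$ lies in the class $\Theta$ defined by $\|b\|_{C^\beta}\le M$, $\|\sigma\|_{C^{\beta+1}}\le M$ and $\sigma\ge1/M$.
\item $X$ is stationary, $T\to\infty$ and $T^{-2}\lesssim\Delta\le\Delta_0$.
\item $x\in[0,1/2]$.
\item $K\in C^\infty(\R)$ is supported in $[-1,1]$, $\int K=1$, and $\int u^jK(u)\dd u=0$ for integers $1\le j<\beta$. We put $K_h=K(\cdot/h)/h$ and require $x+h\operatorname{supp}K\subset[0,1]$.
\end{enumerate}
All of $b,\sigma,x,\Delta,h$ may depend on $n$, so the results are uniform. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

Assumptions ii--iv cost little. For another initial law, drop the first $\sqrt T$ units of time and use Lemma \ref{basic}a. If $\Delta<T^{-2}$, thin the sample. For $x>1/2$, replace $(X,L,R)$ by $(1-X,R,L)$. A kernel supported in $[0,1]$ serves for every $x$.

Define the probability density $\pi$, the function $a$ and the operator $\cA$ by
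\[
\pi(y)\propto\frac{1}{\sigma^{2}(y)}\exp\int_0^y\frac{2b}{\sigma^2},\qquad a=\frac{\sigma^2\pi}{2},\qquad \cA f=-\frac{(af')'}{\pi}=-\frac{\sigma^2}{2}f''-bf' .
\]
The domain of $\cA$ is $\{f\in H^2:f(0)=f'(1)=0\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. The operator $\cA$ is self-adjoint, and
\[
Q_tf(y):=e^{-t\cA}f(y)=\E_y[f(X_t);L_t=0]
\]
is the semigroup of $X$ killed at $0$. Let $\lambda<\lambda_2$ be the two lowest eigenvalues of $\cA$, and let $\phi\ge0$ be the first eigenfunction, with $\|\phi\|=1$. Put
\[
\kappa=e^{-\lambda\Delta},\qquad I_k=1_{\{L_{t_{k+1}}=L_{t_k}\}},\qquad \zeta_k=I_k\phi(X_{t_{k+1}})-\kappa\phi(X_{t_k}).
\]
The $\zeta_k$ are martingale differences. Set $s^2(y)=\E_y\zeta_0^2$ and $\bar s^2(y)=\Delta\wedge y\sqrt\Delta$.

\begin{lem}\label{basic}
The following hold uniformly over $\Theta$ and $\Delta\le\Delta_0$.
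\begin{enumerate}[a.]
\item $X$ is reversible with invariant density $\pi$, and its transition density satisfies $|p_t(y,z)-\pi(z)|\lesssim t^{-1/2}e^{-ct}$. Under stationarity,
\begin{equation}\label{var}
\operatorname{Var}\Big(\frac1n\sum_{k<n}f(X_{t_k})\Big)\lesssim\frac{\|f\|^2}{n}+\frac{\|f\|_{L^1}^2}{T}.
\end{equation}
\item $\lambda\asymp1$, $\lambda_2-\lambda\gtrsim1$, $\|\phi\|_{C^{\beta+2}}\lesssim1$, and $\phi'\gtrsim1$ on $[0,7/8]$. With $U(y)=\lambda\int_y^1\phi\pi$,
\begin{equation}\label{ident}
b=-\frac1{\phi'}\Big(\lambda\phi+\frac{U\phi''}{\pi\phi'}\Big)\qquad\text{on }[0,1).
\end{equation}
\item $s^2\lesssim\bar s^2$ and $\E_y\zeta_0^4\lesssim\Delta\bar s^2(y)$ on $[0,1]$, and $s^2\gtrsim\bar s^2$ on $[0,3/4]$.
\end{enumerate}
\end{lem}

We estimate each term of \eqref{ident}. Divide $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal cells. Let $\cP$ be the space of continuous functions that vanish at $0$ and are polynomials of degree at most two on each cell. Define
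\begin{align*}
\hat A(u,v)&=\frac1T\sum_{k<n}\big(u(X_{t_k})-I_ku(X_{t_{k+1}})\big)v(X_{t_k}),\\
\hat G(u,v)&=\frac1n\sum_{k<n}u(X_{t_k})v(X_{t_k}).
\end{align*}
Let $(\hat\gamma,\hat\phi)$, with $0\ne\hat\phi\in\cP$, be the solution with smallest $|\hat\gamma|$ of
\begin{equation}\label{eig}
\hat A(\hat\phi,v)=\hat\gamma\,\hat G(\hat\phi,v)\qquad\text{for all }v\in\cP .
\end{equation}
With $g(y)=\int_0^yK_h(z-x)\dd z$, put
\begin{gather*}
\hat\lambda=-\frac{\log(1-\Delta\hat\gamma)}{\Delta},\qquad \hat\pi=\frac1n\sum_{k<n}K_h(X_{t_k}-x),\qquad \hat U=\hat\lambda\,\hat G(\hat\phi,g),\\
\hat\phi_j=(-1)^j\int_0^1(K_h)^{(j)}(y-x)\hat\phi(y)\dd y,\qquad j=0,1,2 .
\end{gather*}
The estimator is
\[
\hat b_n(x)=-\frac1{\hat\phi_1}\Big(\hat\lambda\hat\phi_0+\frac{\hat U\hat\phi_2}{\hat\pi\hat\phi_1}\Big).
\]
It does not depend on the scaling of $\hat\phi$. We set it to $0$ if these formulas do not define a unique real number. The regulators enter only through the indicators $I_k$.

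\subsection{Asymptotic behaviour of the estimator}

As a benchmark, we first record what the usual martingale argument gives for the estimator of \cite{HZ}. With $\tilde X=X-L+R$, that estimator is
\[
\hat b^{\rm NW}_n(x)=\frac{\sum_{k<n}K_h(X_{t_k}-x)(\tilde X_{t_{k+1}}-\tilde X_{t_k})}{\Delta\sum_{k<n}K_h(X_{t_k}-x)} .
\]

\begin{prop}\label{nw}
Assume i--iv, $Th\to\infty$ and $Th(h^2+\Delta)\to0$. Then
\[
\frac{\hat b^{\rm NW}_n(x)-b(x)}{(\Sigma_n^{\rm NW})^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \Sigma_n^{\rm NW}=\frac{\sigma^2(x)\int K^2}{\pi(x)\,Th}.
\]
\end{prop}

The variance printed in the first version of \cite{HZ} omits the factor $\int K^2$ and has the opposite sign in the exponent of $\pi$.

Our results are expressed through
\begin{equation}\label{V}
\Lambda=1+\frac{\Delta}{h^2},\qquad \rho=1\wedge\frac{x+h}{\sqrt\Delta},\qquad V=V(h)=\frac{\rho\Lambda^2}{Th}.
\end{equation}
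The factor $\Lambda^2$ is the cost of coarse sampling, and $\rho$ is the gain near the barrier.

\begin{thm}\label{clt}
Assume i--iv, $h\to0$, $V\to0$, and $Th^2\ge T^\eta$ for some $\eta>0$. There are deterministic numbers $\Sigma_n\asymp V$, given by \eqref{Sigma}, such that
\[
\hat b_n(x)-b(x)=\Sigma_n^{1/2}Z_n+O_P(h^\beta),\qquad Z_n\xrightarrow{d}\mathcal N(0,1).
\]
In particular, if $h^{2\beta}=o(V)$, then $\Sigma_n^{-1/2}(\hat b_n(x)-b(x))\xrightarrow{d}\mathcal N(0,1)$. Moreover:
\begin{enumerate}[a.]
\item If $\Delta/h^2\to0$, then $\Sigma_n=(1+o(1))\Sigma_n^{\rm NW}$.
\item If $\Delta/h^2\to\infty$, then
\[
\Sigma_n=(1+o(1))\frac{\sigma^4(x)}{4\kappa^2\phi'(x)^2\pi(x)\,nh^5}\int K''(u)^2s^2(x+hu)\dd u .
\]
\end{enumerate}
\end{thm}

The function $V$ decreases strictly from $\infty$ to $0$. Let $h_*$ solve $h^{2\beta}=V(h)$, and put $r_n(x)=h_*^\beta$.

\begin{thm}\label{minimax}
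Assume i--iii. For the bandwidth $h_*$ and a kernel as in iv,
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_\Theta\PP\big(|\hat b_n(x)-b(x)|>Cr_n(x)\big)=0 .
\]
Conversely, there is $c>0$ such that
\begin{equation}\label{low}
\liminf_{n\to\infty}\ \inf_{\tilde b}\ \sup_\Theta\PP\big(|\tilde b-b(x)|\ge c\,r_n(x)\big)\ge\frac14,
\end{equation}
where the infimum is over all estimators based on \eqref{data}.
\end{thm}

\begin{rmk}
Confidence intervals do not require an estimate of $\Sigma_n$. Compute the estimator on each of $J\ge2$ consecutive parts of the sample, of equal length and with $J$ fixed. By \eqref{final} below, the leading terms are martingale sums over disjoint index sets, so their limits are independent. If $h^{2\beta}=o(V)$, the $t$-statistic of the $J$ estimates converges to Student's law with $J-1$ degrees of freedom, as in \cite{IM}.
\end{rmk}

\subsection{A result without the regulators}

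Let $h_\circ$ solve $h^{2\beta}=\Lambda^2/(\rho^2Th)$, and put $r_n^\circ(x)=h_\circ^\beta$. Thus the factor $\rho$ in \eqref{V} is replaced by $\rho^{-2}$.

\begin{thm}\label{without}
Assume i--iii. For estimators based only on $X_{t_0},\dots,X_{t_n}$, the bound \eqref{low} holds with $r_n^\circ(x)$ in place of $r_n(x)$.
\end{thm}

\section{Proofs of the Main Results}\label{sec3}

We abbreviate $X_{t_k}$ to $X_k$. The expectations of $\hat A$ and $\hat G$ are
\[
A(u,v)=\Delta^{-1}\langle(1-Q_\Delta)u,v\rangle,\qquad G(u,v)=\langle u,v\rangle .
\]
Put $\|v\|_A^2=A(v,v)$, $\gamma=(1-\kappa)/\Delta\asymp1$ and $v^\perp=v-\langle v,\phi\rangle\phi$. Then $A(\phi,\cdot)=\gamma G(\phi,\cdot)$. The spectral theorem and Lemma \ref{basic}b give
\begin{gather}
\|v\|\lesssim\|v\|_A\le\Delta^{-1/2}\|v\|,\qquad (A-\gamma G)(v,v)\gtrsim\|v^\perp\|_A^2,\label{coer}\\
\|(Q_\Delta v)'\|^2+\Delta^{-1}\|v-Q_\Delta v\|^2\lesssim\|v\|_A^2 .\label{split}
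\end{gather}
They also give $\|v\|_A\lesssim\|v'\|$ for $v\in H^1$ with $v(0)=0$. Define
\[
S(v)=\frac1T\sum_{k<n}v(X_k)\zeta_k=-(\hat A-\gamma\hat G)(\phi,v),\qquad \delta=\Big(\frac1T+\frac Nn\Big)^{1/2}\log^5T .
\]
By Lemma \ref{basic}c, $\E S(v)^2\lesssim\|v\|^2/T$. By assumption ii,
\[
T\lesssim n\lesssim T^3,\qquad N^2\Delta\gtrsim1,\qquad N^{-1}\lesssim\delta,\qquad\delta^2=o(T^{-1/2}).
\]

\subsection{Preliminary lemmas}

\noindent\textbf{Proof of Lemma \ref{basic}}. a. The process is the reversible diffusion with Dirichlet form $\int af'^2$ on $L^2(\pi)$ \cite[Section 3.1]{GHR}. Since $a\asymp\pi\asymp1$, the Nash and Poincar\'e inequalities of $[0,1]$ hold with uniform constants. They give the bound on $p_t$ \cite[Section 2.4]{Davies}. Summing covariances gives \eqref{var}.

b. The eigenvalues are positive and simple. By the min-max formula they are continuous in $(a,\pi)$ for the uniform norm, and $\Theta$ is compact for that norm. This gives the bounds on $\lambda$ and $\lambda_2-\lambda$. Integrating $\cA\phi=\lambda\phi$ from $y$ to $1$ gives $a\phi'=U$. This yields the regularity of $\phi$ and shows that $\phi$ increases. Hence $\phi(1)\ge1$, and $U\gtrsim1$ on $[0,7/8]$. Substituting $\sigma^2/2=U/(\pi\phi')$ in $\cA\phi=\lambda\phi$ gives \eqref{ident}.

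c. Let $\tau$ be the hitting time of $0$. By It\^o's formula,
\begin{equation}\label{zeta}
\zeta_0=\kappa\int_0^{\tau\wedge\Delta}e^{\lambda t}(\sigma\phi')(X_t)\dd W_t .
\end{equation}
So $s^2(y)\lesssim\E_y(\tau\wedge\Delta)$ and $\E_y\zeta_0^4\lesssim\Delta\E_y(\tau\wedge\Delta)$. Let $r=c\sqrt\Delta$ with $c$ small. Let $\tau'$ be the exit time of $(0,2r)$ if $y\le r$, and of $(y-r,y+r)$ if $r<y\le3/4$. The Green function of the interval gives $\E_y\tau'\asymp r(y\wedge r)$ and $\E_y\tau'^2\lesssim r^2\E_y\tau'$.

For $y\le r$, the exit is at $2r$ with probability $O(y/r)$. Hence $\E_y(\tau\wedge\Delta)\lesssim ry+\Delta y/r$, which proves the upper bounds. For the lower bound, $\phi'(X_t)\gtrsim1$ before $\tau'$, and
\[
\E_y(\tau'\wedge\Delta)\ge\E_y\tau'-\Delta^{-1}\E_y\tau'^2\ge\tfrac12\E_y\tau'
\]
if $c$ is small enough.
\fin

Let $\mathcal E$ be a deterministic space, of dimension at most two, of $H^1$ functions vanishing at $0$. On the formal direct sum $\cP\oplus\mathcal E$ put $\|(p,e)\|_*^2=\|p\|_A^2+\|e'\|^2$. Inside a bilinear form, $(p,e)$ stands for the function $p+e$.

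\begin{lem}\label{conc}
Under assumptions i and ii,
\[
\sup_{\|u\|_*,\|v\|_*\le1}\Big(|(\hat A-A)(u,v)|+|(\hat G-G)(u,v)|\Big)=O_P(\delta).
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{conc}}. Split $v=(p,e)$ into a coarse part $v_c=Q_\Delta p+e$ and a fine part $v_f=p-Q_\Delta p$. Then $v_c(0)=0$, and \eqref{split} gives $\|v_c'\|^2+\Delta^{-1}\|v_f\|^2\lesssim\|v\|_*^2$.

Cut the sample into blocks of $\lceil1/\Delta\rceil$ steps, the last one possibly shorter. For a block $k_0\le k<k_1$, put
\[
Z(u,v)=\sum_k\big(u(X_k)-I_ku(X_{k+1})\big)v(X_k).
\]
Let $J_k$ be the range of $X$ on $[t_k,t_{k+1}]$, and let $r=\sqrt\Delta\log T$. Call the block \emph{good} if each $J_k$ has length at most $r$, and each cell contains at most $(1+(N\Delta)^{-1})\log^2T$ of the points $X_{k_0},\dots,X_{k_1}$.

\emph{Step 1: a block is bad with probability $O(e^{-c\log^2T})$.} On any time interval, the oscillation of $X$ is at most that of $\int b\dd t+\int\sigma\dd W$. The exponential martingale inequality therefore controls the $J_k$. By Lemma \ref{basic}a, from any starting point, the expected number of points of a block in a given cell is $O(1+(N\Delta)^{-1})$. The strong Markov property then gives this number a geometric tail on that scale. Union bounds cost only a power of $T$.

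\emph{Step 2: a pathwise bound.} Define the quadratic form
\[
\Xi(v)=\|v_c'\|^2+\sum_{k=k_0}^{k_1}q_v(X_k),\qquad q_v(z)=r\int_{|y-z|\le r}v_c'(y)^2\dd y+v_f(z)^2 .
\]
We claim that on a good block
\begin{equation}\label{path}
Z(u,v)^2\lesssim\Xi(u)\,\Xi(v).
\end{equation}
Put $w_k(v)=\int_{J_k}|v_c'|$, so that $w_k(v)^2\le q_v(X_k)$. If $I_k=0$, then $0\in J_k$. Hence, for either value of $I_k$,
\[
|v_c(X_k)-I_kv_c(X_{k+1})|\le w_k(v),\qquad|v_c(X_{k+1})-I_kv_c(X_k)|\le w_k(v).
\]
The terms $Z(u_c,v_f)$ and $Z(u_f,v_f)$ are now bounded by Cauchy--Schwarz. So is
\[
Z(u_f,v_c)=\sum_ku_f(X_{k+1})\big(v_c(X_{k+1})-I_kv_c(X_k)\big)+(u_fv_c)(X_{k_0})-(u_fv_c)(X_{k_1}).
\]
Finally let $F(y)=\int_0^yv_cu_c'$. The $k$th summand of $Z(u_c,v_c)$ differs from $F(X_k)-F(X_{k+1})$ by at most $3w_k(u)w_k(v)$, for either value of $I_k$. The increments of $F$ telescope, and $\|F\|_\infty\lesssim\|u_c'\|\|v_c'\|$. This proves \eqref{path}.

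\emph{Step 3: the size of $\Xi$.} Stationarity gives $\E\,\Xi(v)\lesssim\|v\|_*^2\log^2T$. On one cell, subtract from $p$ a value of $Q_\Delta p$ and use the equivalence of norms on quadratic polynomials. This gives
\[
\sup_{\rm cell}v_f^2\lesssim N\int_{\rm cell}v_f^2+N^{-1}\int_{\rm cell}\big((Q_\Delta p)'\big)^2 .
\]
Since $N^2\Delta\gtrsim1$, we get $\sum_{\rm cells}\sup q_v\lesssim N\Delta\|v\|_*^2\log^2T$. So on a good block
\[
\Xi(v)\lesssim D\|v\|_*^2,\qquad D=(1+N\Delta)\log^4T .
\]
View $\tilde Z=Z1_{\rm good}$ as a matrix in a basis orthonormal for $\|\cdot\|_*$. By \eqref{path}, both $\tilde Z\tilde Z^\top$ and $\tilde Z^\top\tilde Z$ are bounded by $CD\,\Xi$ as quadratic forms. In operator norm, therefore,
\[
\|\tilde Z\|\lesssim D,\qquad\|\E\tilde Z\tilde Z^\top\|+\|\E\tilde Z^\top\tilde Z\|\lesssim D\log^2T .
\]
Also $\|Z\|\lesssim N/\Delta$ always, so $\|\E Z-\E\tilde Z\|$ is smaller than every power of $1/T$.

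\emph{Step 4: summation.} Sort the blocks by their index modulo $\lceil\log^2T\rceil$. By Lemma \ref{basic}a, the joint law of the blocks in one class is within $O(Te^{-c\log^2T})$ of the product of its marginals, in total variation. We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. If $Y_i$ are independent centred $d\times d$ matrices with $\|Y_i\|\le D'$, and both $\|\sum\E Y_iY_i^\top\|$ and $\|\sum\E Y_i^\top Y_i\|$ are at most $w$, then
\[
\PP\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2w+2D't/3}\Big).
\]
Here $d\le2N+2$, $D'\lesssim D$ and $w\lesssim DT$. Summing over the classes and dividing by $T$, we find that the norm of $\hat A-A$ is
\[
O_P\Big(\frac{\log^2T}{T}\big(\sqrt{DT\log T}+D\log T\big)\Big)=O_P(\delta).
\]
The block sums $\Delta\sum_ku(X_k)v(X_k)$ also satisfy \eqref{path}, so the same proof applies to $\hat G-G$.
\fin

From now on we scale $\hat\phi$ so that $\langle\hat\phi,\phi\rangle=1$. Let $\Pi$ be the $A$-orthogonal projection of $L^2$ onto $\cP$. For $f\in L^2$ put
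\[
\psi_f=\Delta(\kappa-Q_\Delta)^{-1}f^\perp,
\]
where the inverse is taken on the orthogonal complement of $\phi$.

\begin{lem}\label{lin}
Under assumptions i and ii, $\hat\gamma$ is unique, real and simple with probability tending to one. We have $\hat\lambda-\lambda=O_P(T^{-1/2})$ and, uniformly in $f\in L^2$,
\begin{equation}\label{expan}
\langle\hat\phi-\phi,f\rangle=S(\Pi\psi_f)+O_P(\delta^2)\|\psi_f\|_A .
\end{equation}
Moreover $(\hat G-G)(\hat\phi-\phi,g)=O_P(\delta^2)\|g'\|$, and
\begin{equation}\label{stab}
\|\psi-\Pi\psi\|\lesssim\inf_{v\in\cP}\|\psi-v\|\qquad\text{for all }\psi\in L^2 .
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lin}}. Let $\phi_N\in\cP$ be the Lagrange interpolant of $\phi$. Since $\phi''$ is Lipschitz, $\|(\phi-\phi_N)'\|\lesssim N^{-2}$. We use Lemma \ref{conc} with $\mathcal E=\operatorname{span}(\phi-\phi_N,g)$.

By the min-max formula, the lowest eigenvalue of $A$ relative to $G$ on $\cP$ is $\gamma+O(N^{-4})$, and the next one exceeds $\gamma+c$. By \eqref{coer}, the first eigenvector, suitably scaled, is within $O(N^{-2})$ of $\phi$ in $\|\cdot\|_A$. On $(\cP,\|\cdot\|_A)$, the operator $A^{-1}G$ is thus positive and bounded, with a simple and uniformly isolated top eigenvalue. By Lemma \ref{conc}, $\hat A^{-1}\hat G$ differs from it by $O_P(\delta)$ in norm. Consider the Riesz projection on a small fixed circle around that eigenvalue. It shows that $\hat\gamma$ is unique and simple, hence real, and that $e=\hat\phi-\phi=(\hat\phi-\phi_N)+(\phi_N-\phi)$ satisfies
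\[
|\hat\gamma-\gamma|+\|e\|_*=O_P(\delta).
\]
The bound on $(\hat G-G)(e,g)$ follows. Inserting this estimate in \eqref{eig} and using Lemma \ref{conc} again, we get, uniformly in $v\in\cP$,
\begin{equation}\label{gal}
(A-\gamma G)(e,v)=S(v)+(\hat\gamma-\gamma)\langle\phi,v\rangle+O_P(\delta^2)\|v\|_A .
\end{equation}

We extend \eqref{gal} to all of $L^2$ by a duality argument of Aubin--Nitsche type. Let $B(t)=t/(e^t-1)$. For $v\in L^2$ put $\tilde v=\cA^{-1}B(\Delta\cA)v$. Then $\langle v,\cdot\rangle=A(\Delta v+\tilde v,\cdot)$ and $\|\tilde v\|_{H^2}\lesssim\|v\|$. Let $w=\psi-\Pi\psi$, which is $A$-orthogonal to $\cP$. Subtracting the interpolant of $\tilde v$ gives
\begin{equation}\label{dual}
\langle v,w\rangle=\Delta A(v,w)+O\big(N^{-1}\|v\|\|w\|_A\big).
\end{equation}
The choice $v=w$ yields $\|w\|\lesssim\sqrt\Delta\|w\|_A\le\|\psi\|$. Subtracting any element of $\cP$ from $\psi$ gives \eqref{stab}.

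The choice $v=\hat\phi-\phi_N$ in \eqref{dual} yields $\langle e,w\rangle=O_P(\delta^2)\|\psi\|_A$. In addition,
\[
A(e,w)=-\gamma\langle\phi,w\rangle=A(\phi_N-\phi,w)=O(N^{-2})\|\psi\|_A .
\]
So \eqref{gal} with $v=\Pi\psi$ becomes
\[
(A-\gamma G)(e,\psi)=S(\Pi\psi)+(\hat\gamma-\gamma)\langle\phi,\psi\rangle+O_P(\delta^2)\|\psi\|_A .
\]
For $\psi=\phi$ the left side vanishes. Hence $\hat\gamma-\gamma=O_P(T^{-1/2})$, and the same holds for $\hat\lambda-\lambda$ because $\kappa\gtrsim1$. For $\psi=\psi_f$ the left side is $\langle e,f^\perp\rangle=\langle e,f\rangle$, which gives \eqref{expan}.
\fin

\subsection{Proofs of the limit theorems}

\noindent\textbf{Proof of Proposition \ref{nw}}. By \eqref{var}, $\hat\pi-\pi(x)\to0$ in probability. We have
\[
\hat\pi\big(\hat b_n^{\rm NW}(x)-b(x)\big)=\frac1T\sum_kK_h(X_k-x)\int_{t_k}^{t_{k+1}}\big\{(b(X_t)-b(x))\dd t+\sigma(X_t)\dd W_t\big\}.
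\]
Since $\E_y|X_t-y|\lesssim\sqrt\Delta$ for $t\le\Delta$, the drift part is $O_P(h+\sqrt\Delta)=o_P((Th)^{-1/2})$. Multiply the bracket of the martingale part by $Th$. By the same bound and \eqref{var}, the result is $\sigma^2(x)\pi(x)\int K^2+o_P(1)$. The central limit theorem for continuous martingales finishes the proof.
\fin

\noindent\textbf{Proof of Theorem \ref{clt}}. From \eqref{V} we have $\rho^2\Lambda\ge1$ and $\rho\gtrsim h$. Hence $V\ge1/(Th)$ and
\begin{equation}\label{count}
nh^3\rho=\frac{\rho^2\Lambda^2h^2}{\Delta V}\ge\frac1V\to\infty .
\end{equation}
In particular $\rho\gtrsim n^{-1/4}$. Using $\rho\Lambda\ge1$ and $h^2\Lambda\ge\Delta$, we obtain
\begin{equation}\label{rem}
\frac{\delta^4h^{-3}\Lambda}{V}=\frac{\delta^4T}{h^2\Lambda\rho}\lesssim\Big(\frac1{Th^2}+\frac{1}{n^{1/3}\rho}\Big)\log^{20}T\to0 .
\end{equation}

\emph{Step 1: the weights.} Let $f_j=(-1)^j(K_h)^{(j)}(\cdot-x)/\pi$. Then
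\[
\hat\phi_j=\langle\hat\phi,f_j\rangle,\qquad\langle\phi,f_j\rangle=\phi^{(j)}(x)+O(h^\beta),\qquad\|f_j\|\asymp h^{-j-1/2}.
\]
Write $\psi_j=\psi_{f_j}$ and $\psi_j^\circ=(\cA-\lambda)^{-1}f_j^\perp$. The identity $(1-e^{-t})^{-1}=1+B(t)/t$ gives
\begin{equation}\label{psi}
\kappa\psi_j=\Delta f_j^\perp+B\big(\Delta(\cA-\lambda)\big)\psi_j^\circ,\qquad\|\kappa\psi_j-\psi_j^\circ\|\le\Delta\|f_j\| .
\end{equation}
For $u\in L^2$ let $v=(\cA-\lambda)^{-1}u^\perp$. Then
\[
\langle\psi_j^\circ,u\rangle=\int K_h(y-x)v^{(j)}(y)\dd y .
\]
The functions $v$, $v'$ and $v''+2u/\sigma^2$ are uniformly bounded by $C\|u\|$. Therefore
\begin{equation}\label{psio}
\|\psi_0^\circ\|+\|\psi_1^\circ\|+\|\psi_2^\circ+K_h(\cdot-x)/a\|\lesssim1 .
\end{equation}
From \eqref{psi} and \eqref{psio},
\begin{equation}\label{sizes}
\|\psi_0\|+\|\psi_1\|\lesssim1+\Delta h^{-3/2},\qquad\|\psi_2\|\lesssim h^{-1/2}\Lambda,\qquad\|\psi_2\|_{H^2}\lesssim h^{-5/2}\Lambda .
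\end{equation}
For the last bound, note that $\|f_2\|_{H^2}\lesssim h^{-9/2}$, and that the second summand in \eqref{psi} has $H^2$ norm $O(\|f_2\|)$. Also $\psi_2(0)=0$. By \eqref{coer}, $\|\psi_j\|_A^2\lesssim\langle\psi_j,f_j\rangle\lesssim h^{-3}\Lambda$ for each $j$.

\emph{Step 2: reduction to a martingale.} By \eqref{rem}, the remainder in \eqref{expan} is $o_P(\sqrt V)$ for each $f_j$. For $j=0,1$, the bounds \eqref{stab} and \eqref{sizes} give
\[
\E S(\Pi\psi_j)^2\lesssim\frac{1+\Delta^2h^{-3}}{T}\le\Big(h+\frac{h^2}{\rho}\Big)V=o(V).
\]
For $j=2$, interpolation and \eqref{count} give
\[
\E S(\psi_2-\Pi\psi_2)^2\lesssim\frac{\|\psi_2\|^2_{H^2}}{N^4T}\lesssim\frac{V}{(Nh)^4\rho}=o(V).
\]
By \eqref{var}, $\operatorname{Var}\hat\pi\lesssim(nh)^{-1}+T^{-1}\lesssim hV$, and $\E\hat\pi=\pi(x)+O(h^\beta)$.

Next, $\lambda G(\phi,g)=\int K_h(y-x)U(y)\dd y=U(x)+O(h^\beta)$, and
\[
\hat G(\hat\phi,g)-G(\phi,g)=(\hat G-G)(\phi,g)+\langle\hat\phi-\phi,g\rangle+(\hat G-G)(\hat\phi-\phi,g).
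\]
The first two terms are $O_P(T^{-1/2})$ by \eqref{var} and \eqref{expan}, since $\|\psi_g\|_A\lesssim\|g\|\lesssim1$. The third is $O_P(\delta^2h^{-1/2})$. All three are $o_P(\sqrt V)$.

The denominators in \eqref{ident} are bounded below at $x$. Taylor's formula now gives
\begin{equation}\label{final}
\hat b_n(x)-b(x)=-\frac{\sigma^2(x)}{2\phi'(x)}S(\psi_2)+o_P(\sqrt V)+O_P(h^\beta).
\end{equation}
The variance of the leading term is
\begin{equation}\label{Sigma}
\Sigma_n=\frac{\sigma^4(x)}{4\phi'(x)^2}\,\frac{\|s\psi_2\|^2}{T\Delta}.
\end{equation}

\emph{Step 3: the variance.} We have $\bar s^2\le\Delta$ everywhere, and $\bar s^2\le\Delta\rho$ on the support of $f_2$. By \eqref{psi} and \eqref{psio},
\begin{equation}\label{weighted}
\|\bar s(\kappa\psi_2-\Delta f_2)\|^2\lesssim\frac\Delta h,\qquad\|\bar s\psi_2\|^2\lesssim\frac{\Delta^3\rho}{h^5}+\frac\Delta h\lesssim T\Delta V .
\end{equation}
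Thus $\Sigma_n\lesssim V$.

For the converse, we first check that $\|f_2/s\|^2\lesssim h^{-5}/(\Delta\rho)$. If $x\ge2h$, then $y\asymp x+h$ on the support of $f_2$, and Lemma \ref{basic}c applies directly. If $x<2h$, use also $|f_2(y)|\lesssim yh^{-4}$. Now \eqref{psi} gives $\langle\psi_2,f_2\rangle\ge\Delta\|f_2^\perp\|^2\gtrsim\Delta h^{-5}$. By Cauchy--Schwarz,
\begin{equation}\label{varlow}
\|s\psi_2\|^2\gtrsim\Delta^3\rho h^{-5}.
\end{equation}
So $\Sigma_n\gtrsim V$ when $\Delta/h^2$ is bounded below. If $\Delta/h^2\to\infty$, the first bound in \eqref{weighted} is negligible compared with \eqref{varlow}. We may then replace $\psi_2$ by $\Delta f_2/\kappa$ in \eqref{Sigma}, which proves b.

If $\Delta/h^2\to0$, then \eqref{psi} and \eqref{psio} give $\|\psi_2+K_h(\cdot-x)/a\|=o(h^{-1/2})$. For each $u\in\operatorname{supp}K$ other than its minimum, $(x+hu)/\sqrt\Delta\to\infty$. So \eqref{zeta} gives $s^2(x+hu)/\Delta=(\sigma\phi')^2(x)+o(1)$. Dominated convergence proves a. Passing to subsequences shows that $\Sigma_n\gtrsim V$ in general.

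\emph{Step 4: normality.} By \eqref{sizes} and interpolation, $\|\psi_2\|_\infty\lesssim\Lambda/h$. Lemma \ref{basic}c, \eqref{weighted} and \eqref{count} give
\[
\frac{1}{T^4V^2}\sum_k\E\big[\psi_2(X_k)^4\zeta_k^4\big]\lesssim\frac{\Delta\Lambda^2}{h^2T^2V}=\frac1{nh\rho}\to0 .
\]
The conditional variance of $S(\psi_2)$ is $T^{-2}\sum_k(s\psi_2)^2(X_k)$. By \eqref{var}, the ratio of its variance to its squared mean is at most a constant times
\[
\frac{\|s\psi_2\|_\infty^2}{n\|s\psi_2\|^2}+\frac1T\lesssim\frac1{nh\rho}+\frac1T\to0 .
\]
These are the Lyapunov and variance conditions of the martingale central limit theorem \cite[Corollary 3.1]{HH}. Together with \eqref{final}, they prove the theorem.
\fin

\subsection{Proofs of the minimax theorems}

When $\Delta>h^2$, our two hypotheses have different volatilities, so their path laws are mutually singular. We compare the sampled laws by moving the starting point and the elapsed time. This requires bounds on the Fisher information for these two parameters.

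Let $d_H(\mu,\nu)^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$, and let $\|\cdot\|_1$ be the total variation norm. For a signed measure $\nu\ll\mu$, put $\chi(\nu|\mu)=\|\mathrm d\nu/\mathrm d\mu\|_{L^2(\mu)}$. Both $d_H^2$ and $\chi^2$ are jointly convex and do not increase under measurable maps. For a Markov kernel $P$, a signed kernel $P'$, and a curve of probability measures $\nu_t=\nu_0+\int_0^t\dot\nu_s\dd s$, the inequalities of Cauchy--Schwarz and Minkowski give
\begin{gather}
\chi(\nu P'|\mu P)\le\chi(\nu|\mu)\sup_z\chi\big(P'(z,\cdot)|P(z,\cdot)\big),\label{prod}\\
d_H(\nu_0,\nu_t)\le\frac12\int_0^t\chi(\dot\nu_s|\nu_s)\dd s .\label{length}
\end{gather}
The next lemma is a measure-valued form of Glaeser's inequality \cite{Glaeser}.

\begin{lem}\label{gla}
Let $(\nu_s)_{|s|\le r}$ be finite positive measures, twice differentiable in $\|\cdot\|_1$. Suppose that $\|\ddot\nu_0\|_1\le D$ and that $\ddot\nu$ is $(D/r)$-Lipschitz. Then
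\[
\chi^2(\dot\nu_0|\nu_0)\le6D+2\|\dot\nu_0\|_1/r .
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{gla}}. Along the dyadic partitions $(s_i)$ of $[-r,r]$, the measures $|\ddot\nu_0|+\sum_i|\ddot\nu_{s_{i+1}}-\ddot\nu_{s_i}|$ increase. Their limit $\varpi$ has mass at most $3D$, and $|\ddot\nu_s|\le\varpi$ for all $s$. Let $p,q,w$ be densities of $\nu_0,\dot\nu_0,\varpi$ with respect to a common measure. Since $\nu_{\pm s}\ge0$, Taylor's formula shows that almost everywhere
\[
s|q|\le p+s^2w/2\qquad\text{for all }s\in[0,r].
\]
Taking $s=r\wedge(|q|/w)$ gives $q^2\le p(2w+2|q|/r)$. Now integrate.
\fin

Let $m:[0,1]\to[1/2,2]$ be smooth with $|m'|\le1$. Consider the reflected diffusion
\begin{equation}\label{Y}
\mathrm dY_t=m(Y_t)^{-1/2}\dd W_t+\mathrm dL_t-\mathrm dR_t .
\end{equation}
Let $\mu_{t,z}$ be the law of $(Y_t,L_t,R_t)$ when $Y_0=z$, and let $\mu^\circ_{t,z}$ be the law of $Y_t$.

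\begin{lem}\label{fisher}
Uniformly in $m$, $0<t\le2\Delta_0$ and $0<z\le3/4$, with $\mu=\mu_{t,z}$,
\[
\chi(\partial_t^k\mu|\mu)\lesssim t^{-k}\quad(k=1,2),\qquad\chi^2(\partial_t^k\partial_z\mu|\mu)\lesssim t^{-2k}\cI_t(z)\quad(k=0,1),
\]
where $\cI_t(z)=t^{-1}+(z\sqrt t)^{-1}$. The same bounds hold for $\mu^\circ$, with $\cI_t$ replaced by $\cI_t^\circ(z)=t^{-1}\wedge z^2t^{-2}$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{fisher}}. \emph{Step 1: time derivatives.} Let $P_t$ be the Feller semigroup of $(Y,L,R)$ on $C_0([0,1]\times\R^2)$, with generator $\mathcal G$. We claim that
\begin{equation}\label{overlap}
\|P_t-P_{2t}\|\le2-c\qquad\text{for }0<t\le t_0,
\end{equation}
with $c$ and $t_0$ independent of $m$. In the coordinate $\int_0^z\sqrt m$, the process has unit volatility and uniformly bounded drift, and the regulators are multiplied by constants. By Girsanov's theorem, its law on $[0,2t]$ is within $O(\sqrt t)$ in total variation of a Brownian motion reflected only at the nearer barrier.

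By scaling, it is enough to consider the latter process at times $1$ and $2$, started from any $y\ge0$. Let $\varphi_t$ be the $\mathcal N(0,t)$ density. The position $z$ and regulator $\ell$ have density $\varphi_t(z-y)-\varphi_t(z+y)$ on $\{\ell=0\}$, and $-2\varphi_t'(y+z+\ell)$ on $\{\ell>0\}$. The overlap of the laws at times $1$ and $2$ is positive and continuous in $y$, with a positive limit as $y\to\infty$. This proves \eqref{overlap}.

We now follow Kato \cite{Kato}. The identity $(1+P_t)(2-P_t)=2+P_t-P_{2t}$ gives $\|(1+P_t)^{-1}\|\le3/c$. For real $\xi$ with $|\xi|$ large, let $t$ be the least positive number with $e^{-i\xi t}=-1$. Then
\[
-(1+P_t)=(\mathcal G-i\xi)\int_0^te^{-i\xi s}P_s\dd s,
\]
so $\|(\mathcal G-i\xi)^{-1}\|\lesssim1/|\xi|$. A contraction semigroup with this resolvent bound is analytic, with constants depending only on the bound \cite[Section 2.5]{Pazy}. Hence $\|\partial_t^k\mu_{t,z}\|_1\lesssim t^{-k}$ for each $k$, all $z$ and bounded $t$.

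\emph{Step 2: space derivatives.} Let $u=\partial_t^kP_tF$ with $F\in C_0$ and $\|F\|_\infty\le1$. The regulators do not move before $Y$ leaves $(0,1)$. Dynkin's formula therefore gives, with the last two coordinates fixed,
\[
u(z)=(1-z)u(0)+zu(1)-2\int_0^1(z\wedge y)(1-z\vee y)\,m(y)\,\partial_tu(y)\dd y .
\]
So $u_{zz}=2m\,\partial_tu$. Interpolating between $u$ and $u_{zz}$ gives $|u_z|\lesssim t^{-k-1/2}$. These bounds are uniform in $F$. Hence $\partial_z^2\mu=2m\,\partial_t\mu$ in total variation, $\|\partial_z\mu\|_1\lesssim t^{-1/2}$, and $\partial_z^2\mu$ is $O(t^{-3/2})$-Lipschitz in $z$.

\emph{Step 3: information bounds.} Lemma \ref{gla} in the variable $t$, with $r=t/2$, gives $\chi(\partial_t\mu|\mu)\lesssim1/t$ for all $z\in[0,1]$. In the variable $z$, with $r=z\wedge(1-z)\wedge\sqrt t$, it gives $\chi^2(\partial_z\mu|\mu)\lesssim\cI_t(z)$. Write $\dot P_s=\partial_sP_s$. By the semigroup property,
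\[
\partial_t^2\mu_{t,z}=(\partial_t\mu)_{t/2,z}\dot P_{t/2},\qquad\partial_t\partial_z\mu_{t,z}=(\partial_z\mu)_{t/2,z}\dot P_{t/2}.
\]
The remaining bounds for $\mu$ follow from \eqref{prod}.

\emph{Step 4: positions only.} All the bounds pass to the marginal $\mu^\circ$. It remains to show that $\chi(\partial_z\mu^\circ|\mu^\circ)\lesssim z/t$ for $z\le\sqrt t$, since the mixed derivative then follows as in Step 3. Let $P^\circ$ be the semigroup of $Y$. The Neumann condition gives
\[
\partial_z\mu^\circ_{t,z}=2\int_0^zm(y)\,\mu^\circ_{t/2,y}\dot P^\circ_{t/2}\dd y .
\]
By \eqref{prod}, it suffices to prove $\chi(\mu^\circ_{t/2,y}|\mu^\circ_{t/2,z})\lesssim1$ for $|y-z|\le\sqrt t$.

We use coupling by change of measure \cite{ATW}, in the coordinate of Step 1. Drive the processes from $y$ and $z$ by the same noise. Until they meet, give the second an extra drift of size $Ct^{-1/2}$ towards the first. Reflection only reduces their distance, so for large $C$ they meet by time $t/2$. Removing the extra drift by Girsanov's theorem and applying Cauchy--Schwarz gives $(\mu^\circ_{t/2,y}f)^2\le e^{C^2/2}\mu^\circ_{t/2,z}(f^2)$ for bounded $f$. This is the required bound.
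\fin

We now define the hypotheses. Let $\Phi$ be smooth on $[0,1]$ and supported in $[0,3/5]$, with
\begin{equation}\label{Phi}
\Phi(0)=\Phi'(0)=\int_0^1\Phi=0,\qquad|\Phi(z)|\le\frac z4,\qquad|\Phi'|\le\frac12,\qquad|\Phi''|\le1 .
\end{equation}
Put $\Phi_1(z)=\int_0^z\Phi$, and suppose that $|\Phi_1|\le\Delta/8$. For $i=0,1$, let $\omega_i(z)=z+i\,\Phi(z)$ and $m_i=\omega_i'$. Let $Y^i$ solve \eqref{Y} with $m=m_i$.

Since $m_i(0)=m_i(1)=1$, the process $X^i=\omega_i(Y^i)$ solves \eqref{model} with the same regulators as $Y^i$. Its coefficients are
\begin{equation}\label{hyp}
\sigma_i^2=m_i\circ\omega_i^{-1},\qquad b_i=\frac{m_i'}{2m_i}\circ\omega_i^{-1}.
\end{equation}
The invariant density of $Y^i$ is $m_i$, so that of $X^i$ is uniform.

Let $\mathsf Q^{ij}$ be the law of $(X_0,X_\Delta,L_\Delta,R_\Delta)$ when $X_0$ is uniform, model $i$ runs on $[0,\Delta/2]$, and model $j$ runs on $[\Delta/2,\Delta]$. The next proof uses primitives of the perturbation as correctors. A related device appears in \cite[Section 5.3]{NV} for exit-time data and interior perturbations.

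\begin{lem}\label{hell}
Under these conditions,
\[
d_H^2(\mathsf Q^{00},\mathsf Q^{11})\lesssim\mathcal J:=\int_0^1\Big(\Phi^2\cI_\Delta+\frac{\Phi_1^2+\Phi^4}{\Delta^2}\Big)\dd z .
\]
For the laws of $(X_0,X_\Delta)$ alone, the bound holds with $\cI_\Delta^\circ$ in place of $\cI_\Delta$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{hell}}. Both models are reversible for the uniform law. The regulators are limits of normalized occupation times, so reversal preserves their total increments. Exchanging $X_0$ and $X_\Delta$ therefore maps $\mathsf Q^{ij}$ to $\mathsf Q^{ji}$. Consequently,
\[
d_H(\mathsf Q^{00},\mathsf Q^{11})\le d_H(\mathsf Q^{00},\mathsf Q^{10})+d_H(\mathsf Q^{01},\mathsf Q^{11}).
\]
It thus suffices to bound $d_H(\mathsf Q^{jj},\mathsf Q^{ij})$ for $i\ne j$.

Let $\mu$ and $P_t$ refer to $m_j$. For $F\in C_c^\infty([0,1]\times\R^2)$, put $u(t,z,\ell,\ell')=P_tF(z,\ell,\ell')$. By the previous proof and translation invariance, $u$ is $C^2$ for $t>0$, and $\frac12u_{zz}=m_ju_t$. Apply It\^o's formula to the martingale $u(t-s,Y_s^j,L_s,R_s)$, started at either barrier. This shows that $u_z+u_\ell=0$ at $z=0$ and $u_z-u_{\ell'}=0$ at $z=1$.

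Define the time shift $\theta=2(i-j)\Phi_1$, so that $\theta''/2=m_i-m_j$. Put
\[
\tilde u(t,z,\ell,\ell')=u(t+\theta(z),z,\ell,\ell').
\]
Because $\theta'(0)=\theta'(1)=0$, the function $\tilde u$ satisfies the same boundary conditions as $u$. Direct differentiation gives
\begin{equation}\label{corr}
\Big(\frac1{2m_i}\partial_z^2-\partial_t\Big)\tilde u=\frac1{m_i}\Big(\theta'u_{tz}+\frac12\theta'^2u_{tt}\Big),
\end{equation}
where the right side is evaluated at time $t+\theta(z)$.

Run $Y^i$ in stationarity. For $0\le s\le\Delta/2$, define a law $\nu_s$ as follows. Given the path up to time $s$, draw $(z',\ell,\ell')$ from $\mu_{\Delta-s+\theta(Y_s^i),\,Y_s^i}$, and record
\[
\big(\omega_i(Y_0^i),\ \omega_j(z'),\ L_s+\ell,\ R_s+\ell'\big).
\]
By It\^o's formula and \eqref{corr}, the derivative $\dot\nu_s$ is given by the same recipe with $\mu$ replaced by the signed measure
\[
m_i^{-1}\big(\theta'\partial_t\partial_z\mu+\tfrac12\theta'^2\partial_t^2\mu\big).
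\]
All times involved lie in $[\Delta/4,5\Delta/4]$, and $Y_s^i$ has density at most $2$. Convexity and Lemma \ref{fisher} give $\chi^2(\dot\nu_s|\nu_s)\lesssim\mathcal J/\Delta^2$. By \eqref{length}, $d_H^2(\nu_0,\nu_{\Delta/2})\lesssim\mathcal J$.

The laws $\mathsf Q^{jj}$ and $\mathsf Q^{ij}$ are obtained from the recipes for $\nu_0$ and $\nu_{\Delta/2}$, respectively, by replacing $\mu_{t+\theta(z),z}$ with $\mu_{t,\tilde z}$. Here $t=\Delta-s$ and $\tilde z=\omega_j^{-1}(\omega_i(z))$. By \eqref{Phi}, $|\tilde z-z|\le2|\Phi(z)|\le z/2$, and $\tilde z\le3/5$ when $z\le3/5$. Lemma \ref{fisher} and \eqref{length} give
\[
d_H^2(\mu_{t+\theta(z),z},\mu_{t,\tilde z})\lesssim\Phi_1(z)^2/\Delta^2+\Phi(z)^2\cI_\Delta(z).
\]
By convexity, $d_H^2(\mathsf Q^{jj},\nu_0)+d_H^2(\mathsf Q^{ij},\nu_{\Delta/2})\lesssim\mathcal J$. This proves the first claim. For the second, drop the regulators from the record and use the bounds for $\mu^\circ$.
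\fin

\noindent\textbf{Proof of Theorem \ref{minimax}}. Write $h=h_*$. Since $V\to0$ at every fixed bandwidth, $h\to0$. Since $h^{2\beta}=V\ge1/(Th)$, we have $Th^2\ge T^{1/3}$. Theorem \ref{clt} thus applies along every sequence in $\Theta$, which gives the upper bound.

For \eqref{low} we use Le Cam's two-point method. It is enough to find two elements of $\Theta$ whose drifts at $x$ differ by a fixed multiple of $h^\beta$, and whose data laws satisfy $\int\mathrm d\PP_0\wedge\mathrm d\PP_1\ge1/2$. The first element is $(b,\sigma)=(0,1)$. Below, $\varepsilon$ is a small constant.

\emph{Case $\Delta\le h^2$.} Here $Th^{2\beta+1}\le4$. Take $\sigma=1$ and $b=\varepsilon h^\beta\Psi_0((\cdot-x)/h)$, where $\Psi_0$ is a smooth bump with $\Psi_0(0)=1$. By Girsanov's theorem, the Kullback--Leibler divergence between the stationary path laws is $O(\varepsilon^2Th^{2\beta+1})+o(1)$. Pinsker's inequality gives the required overlap.

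\emph{Case $\Delta>h^2$.} Here $nh^{2\beta+5}\le4\Delta\rho$. Fix an even smooth $\Psi$ supported in $[-2,2]$, with $\int\Psi=0$ and $\Psi(u)=u^2$ on $[-1,1]$. Put
\[
\Phi(z)=\begin{cases}\varepsilon h^{\beta+2}\Psi(z/h),&x<h,\\ \varepsilon h^{\beta+2}\Psi(4(z-x)/h),&x\ge h.\end{cases}
\]
For small $\varepsilon$ and large $n$, both \eqref{Phi} and $|\Phi_1|\le\Delta/8$ hold. Since $\|\Phi\|_{C^{\beta+2}}\lesssim\varepsilon$, the pair $(b_1,\sigma_1)$ in \eqref{hyp} lies in $\Theta$. The point $\omega_1^{-1}(x)$ lies in $[0,h]$ if $x<h$, and equals $x$ otherwise. Hence $b_1(x)\ge\varepsilon h^\beta/2$.

If $x<h$, then $|\Phi(z)|\lesssim\varepsilon h^\beta z^2$. If $x\ge h$, then $z\asymp x+h$ on the support of $\Phi$. In both cases, using $h^2/\Delta\le\rho^2$,
\begin{equation}\label{J}
\int\Phi^2\cI_\Delta\lesssim\frac{\varepsilon^2h^{2\beta+5}}{\Delta\rho},\qquad\int\Big(\Phi^2\cI^\circ_\Delta+\frac{\Phi_1^2+\Phi^4}{\Delta^2}\Big)\lesssim\frac{\varepsilon^2h^{2\beta+5}\rho^2}{\Delta}.
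\end{equation}
Lemma \ref{hell} therefore gives $\alpha:=n\,d_H^2(\mathsf Q^{00},\mathsf Q^{11})\lesssim\varepsilon^2$.

It remains to pass from one step to $n$ steps. Let $(1+\xi_k)^2$, with $\xi_k\ge-1$, be the likelihood ratio of the $k$th transition, meaning the density of its absolutely continuous part. Let $d_k$ be the Hellinger distance between the two transition laws from $X_k$. Under $\PP_0$ and given the past, $\xi_k$ has mean $-d_k^2/2$ and second moment at most $d_k^2$. By stationarity, $\sum_k\E_0d_k^2=\alpha$. Hence
\[
\E_0\sum_k\xi_k^2\le\alpha,\qquad\E_0\Big|\sum_k\xi_k\Big|\le\sqrt\alpha+\alpha/2 .
\]
On the event $\{\sum\xi_k^2\le1/4\}$ we have $\sum\log(1+\xi_k)\ge\sum\xi_k-\sum\xi_k^2$. The initial laws agree, so
\[
\int\mathrm d\PP_0\wedge\mathrm d\PP_1=\E_0\Big[1\wedge\prod_k(1+\xi_k)^2\Big]\ge\frac12
\]
for small $\varepsilon$.
\fin

\noindent\textbf{Proof of Theorem \ref{without}}. Use the same hypotheses with $h=h_\circ$, which also tends to $0$. If $\Delta\le h^2$, then $\rho=1$ and nothing changes. If $\Delta>h^2$, then $nh^{2\beta+5}\rho^2\le4\Delta$. The second part of Lemma \ref{hell} and the second bound in \eqref{J} give $\alpha\lesssim\varepsilon^2$ for the chain of positions. The last step of the preceding proof then applies.
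\fin

\section{Several Examples}\label{sec4}

Solving the equations for $h_*$ and $h_\circ$ gives the rates in Table \ref{tab}.

\begin{table}[ht]
\centering
\caption{Rates for estimating $b(x)$. Each entry is to be replaced by $T^{-\beta/(2\beta+1)}$ when that is larger.}\label{tab}
\begin{tabular}{llll}
\hline
Point & Data & Rate & Status\\
\hline
fixed $x\in(0,1)$ & $X,L,R$ & $(\Delta/n)^{\beta/(2\beta+5)}$ & minimax\\
$x\in\{0,1\}$ & $X,L,R$ & $(\sqrt\Delta/n)^{\beta/(2\beta+4)}$ & minimax\\
$x\in\{0,1\}$ & $X$ & $(\Delta^2/n)^{\beta/(2\beta+7)}$ & lower bound\\
\hline
\end{tabular}
\end{table}

\begin{enumerate}[1.]
\item \emph{High frequency.} At any point, the rate $T^{-\beta/(2\beta+1)}$ is attainable over $\Theta$ if and only if $\Delta\lesssim T^{-2/(2\beta+1)}$. If $\Delta=o(T^{-2/(2\beta+1)})$, slight undersmoothing in Theorem \ref{clt} gives the N-W limit law. For $\beta=3$, this condition is $\Delta=o(T^{-2/7})$, while \cite{HZ} needs $\Delta=o(T^{-4/3})$.

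\item \emph{Approaching a barrier.} Fix $\Delta$ and let $x=n^{-\upsilon}$. For $0<\upsilon\le1/(2\beta+4)$, the minimax rate is $n^{-\beta(1+\upsilon)/(2\beta+5)}$. For larger $\upsilon$ it is $n^{-\beta/(2\beta+4)}$.

\item \emph{Lipschitz drift and fixed step.} The minimax rate is $n^{-1/7}$ in the interior and $n^{-1/6}$ at a barrier. If the regulators are discarded, the rate at a barrier is at best $n^{-1/9}$.
\end{enumerate}

\section{Conclusion}\label{sec5}

With the observations of \cite{HZ}, the drift admits an asymptotically normal estimator for every bounded sampling step and at every point of the closed interval, and its rate is minimax. It is enough to know, for each sampling interval, whether the nearer barrier was touched. The exact values of the regulators do not improve the rate further, while discarding them worsens its exponent at the barriers when the step is fixed.

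Some questions remain. The optimal bandwidth uses $\beta$, and we have not studied adaptation or optimal constants. For $\Delta>h^2$ the lower bounds rely on $\sigma$ being unknown. Theorem \ref{without} is a lower bound only. The case of a single barrier on a half-line is not treated.

\end{document}
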